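# Minimax Cost of Unknown Local Groups in Minimum Variance Portfolio Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent local groups of assets are often estimated in order to build a better minimum variance portfolio. This paper determines how good that portfolio can be. We observe $T$ independent Gaussian return vectors of $p$ assets, with $T$ at most polynomial in $p$. They follow a multi-level factor model with at most $r\asymp p^{1-v}$ factors, unknown and possibly overlapping groups of size of order $p^v$, a sparse idiosyncratic covariance matrix, and diversifiable risk. Each factor is pervasive at its own level, but individual loadings may be arbitrarily small. The loss is the expected relative excess of the portfolio variance over the oracle variance.

For $v<1/2$, the minimax loss is of order $p^v\log p/T$ once $T$ exceeds a constant multiple of $p^v\log p$. For $v>1/2$, there is a sharp transition at $T=r$. For fixed $\delta>0$, the minimax loss is $(1+o(1))\,r/(T-r)$ when $T\ge(1+\delta)r$, and it is at least of order $p^{v-1/2}$ when $T\le(1-\delta)r$. One polynomial-time procedure, which needs no knowledge of the model parameters, attains both upper bounds. The lower bounds already hold for disjoint groups without global factors, where known memberships would reduce the loss to $O(\log p/T)$.

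## 1 Introduction

Asset returns move together at several scales. Besides market-wide factors, there are factors that act only within a country, an industry, or another group of assets (Heston and Rouwenhorst, 1994). Choi and Kim (2023) exploited this structure in the Double-POET covariance estimator, which takes group labels as an input. Since official classifications need not match the factor structure, several authors have estimated the labels from returns (Ando and Bai, 2017; Zhang et al., 2024). In particular, Oh and Kim (2024) built an adjacency matrix from the negative entries of the precision matrix. For groups of size $p^v$, they showed that its edge densities separate the groups, and they constructed a sample version for $v<1/5$ and $T\gtrsim p^{8v}\log p$.

In Choi and Kim (2023) and Oh and Kim (2024), the final test of the method is the out-of-sample variance of the minimum variance portfolio. That test is numerical, while the theory concerns matrix norms and edge densities. These criteria do not settle the portfolio question. When risk is diversifiable, the optimal variance is of order $1/p$, and unhedged local factors can contribute $p^v$ times as much. Many small errors in the loadings can therefore dominate the variance of the portfolio.

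The portfolio literature does not settle the question either. The risk of the sample minimum variance portfolio is known exactly (Kan and Smith, 2008). Portfolios whose variance is asymptotically equal to the oracle variance are available under single-level approximate factor models (Ding et al., 2021; Chang et al., 2026). A multi-level model, however, has polynomially many factors with unknown supports. We are not aware of a result that identifies the sample size needed in this setting, or the smallest attainable excess variance.

In this paper, we answer both questions for independent Gaussian returns under Assumption 1, with $T$ at most polynomial in $p$. Let $r\asymp p^{1-v}$ bound the number of factors, and let $m=p/r$ be the order of the group size. The minimax relative excess variance tends to zero if and only if

$$
T\gg\psi:=m\log\Big(1+\frac{p}{m^2}\Big)\asymp
\begin{cases}p^v\log p,& v<1/2,\\ p^{1-v},& v\ge 1/2.\end{cases}
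\tag{1.1}
$$

When $T$ exceeds a constant multiple of $\psi$, it is of order $\psi/T$. The hardest groups thus have about $\sqrt p$ members. For larger groups, we obtain the exact first-order value $r/(T-r)$ when $T\ge(1+\delta)r$, and a polynomially diverging lower bound when $T\le(1-\delta)r$. The former is the classical loss of the sample portfolio, with the number of assets replaced by the number of factors.

The cost in (1.1) comes from weakly attached members. Their loadings are too small to reveal their group, but together they create a material exposure to its factor. The clustering theories of Oh and Kim (2024) and Zhang et al. (2024) exclude such members through a lower bound on each member's loading. The usual pervasiveness condition allows them. The form of (1.1) echoes the minimax rate for the sum of a sparse Gaussian mean vector (Cai and Low, 2004; Collier et al., 2017), which is the closest precedent for our lower bound. Here there are $r$ interacting sums, and their weights are chosen after seeing the data, so a portfolio could try to avoid the uncertain assets. We rule this out by adapting the multivariate van Trees argument of Gill and Levit (1995) to random memberships.

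The matching procedure combines known tools. It separates the three covariance components by alternating projections (Netrapalli et al., 2014), which we analyze through a variant of the entrywise perturbation bound of Fan et al. (2018). It then minimizes the sample variance within an estimated subspace of portfolios, in the spirit of Chen and Yuan (2016). Fresh observations are used for this step, which avoids the plug-in bias of the type studied by Goldberg et al. (2022).

Section 2 presents the model, the lower bounds, the optimal procedure, and the implications for group identification. Section 3 concludes. All proofs are collected in the Appendix.

## 2 Minimum variance portfolios with unknown local groups

### 2.1 Model setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|M\|_{\max}$ for the largest absolute entry of $M$, and $\|M\|_\infty$ for its largest absolute row sum. Let $\|x\|_\Sigma^2=x^\top\Sigma x$, and let $\mathbf 1$ be a vector of ones.

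The returns follow the multi-level factor model

$$
Y_t=B_cf_t^c+B_gf_t^g+u_t,\qquad t=1,\dots,T.
\tag{2.1}
$$

The global factors $f^c_t\sim N(0,I_{r_c})$, local factors $f^g_t\sim N(0,I_{r_g})$, and errors $u_t\sim N(0,\Sigma_u)$ are independent of each other and over time. Thus

$$
\Sigma=B_cB_c^\top+\Sigma_E,\qquad \Sigma_E=B_gB_g^\top+\Sigma_u,\qquad \Omega=\Sigma^{-1}.
$$

Only the returns are observed. Sample covariance matrices are computed without centering.

Fix $v,\delta\in(0,1)$, an integer $K\ge4$, and a sequence of integers $r\asymp p^{1-v}$. Put $m=p/r$. Throughout, $T\le p^K$ and $p$ is sufficiently large. The positive constants $c$ and $C$ may depend on the fixed quantities and may change from line to line. Limits are taken as $p\to\infty$.

**Assumption 1.**

(a) We have $r_c+r_g\le r$, where $r_c=0$ is allowed. Each row of $(B_c,B_g)$ has norm at most $K$, and the singular values of $(p^{-1/2}B_c,\,m^{-1/2}B_g)$ lie in $[1/K,K]$.

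(b) Each row of $B_gB_g^\top$ has at most $Km$ nonzero entries. Each row of $\Sigma_u$ has at most $K$ nonzero entries, and the eigenvalues of $\Sigma_u$ lie in $[1/K,K]$.

(c) We have $\mathbf 1^\top\Omega\mathbf 1\ge p/K$.

*Remark 1.* Assumption 1(a) makes the factors pervasive at their own level and their loadings non-collinear. It implies $r_c\le K^4$. It imposes neither a sign nor a minimum size on any single loading. The first condition in Assumption 1(b) holds, for a suitable $K$, when each asset belongs to a bounded number of groups of size $O(m)$. The groups may therefore overlap. Sparsity is imposed on $\Sigma_u$, as in Fan et al. (2013) and Choi and Kim (2023), whereas Oh and Kim (2024) impose it on $\Sigma_u^{-1}$. Assumption 1(c) says that risk is diversifiable. See Ding et al. (2021) and Chang et al. (2026) for related conditions.

Let $\Theta$ be the class of models satisfying Assumption 1. A portfolio is a vector $w$ with $\mathbf 1^\top w=1$. The oracle portfolio is $w^*=R^*\Omega\mathbf 1$, and its variance is $R^*=1/(\mathbf 1^\top\Omega\mathbf 1)\asymp1/p$. We study

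$$
\ell(w)=\frac{w^\top\Sigma w}{R^*}-1=\frac{\|w-w^*\|_\Sigma^2}{R^*},
\qquad
\mathcal R_T=\inf_{\hat w}\sup_{\Theta}\ \mathbb E\,\ell(\hat w),
\tag{2.2}
$$

where the infimum runs over all portfolios computed from $Y_1,\dots,Y_T$.

### 2.2 Cost of unknown group memberships

A simplified case explains the orders in (1.1). Suppose that there is no global factor. Half of the assets are core assets, which form $r$ groups with unit loadings. The other half are peripheral, and some of them have a small loading $\beta$ on one local factor.

The oracle places a weight of order $1/p$ on each peripheral asset. A group with about $m$ peripheral members then creates an exposure of order $\beta m/p$, which the oracle offsets by shorting the core of that group. If these $r$ exposures cannot be estimated, the loss is of order $p\,r(\beta m/p)^2=\beta^2m$.

There are two natural ways to estimate them. The first identifies the members one by one. It needs $\beta^2\gtrsim\log p/T$, and so leaves a worst-case loss of $m\log p/T$. The second regresses the return of the whole portfolio on the $r$ factors, at a cost of about $r/(T-r)$.

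This reasoning is heuristic, but the next theorem shows that no method does essentially better. Let $\Theta_0\subset\Theta$ consist of the models in which $r_c=0$, $\Sigma_u$ is diagonal, and the columns of $B_g$ are nonnegative with disjoint supports.

**Theorem 1.** *Under model (2.1) and Assumption 1, the following bounds hold.*

*(a) For every $v\in(0,1)$,*
$$\mathcal R_T\ge c\min\{\psi/T,\ m^{1/3}\}.$$

*(b) If $v>1/2$ and $T\ge(1+\delta)r$, then*
$$\mathcal R_T\ge(1-o(1))\frac{r}{T-r}.$$

*(c) If $v>1/2$ and $T\le(1-\delta)r$, then*
$$\mathcal R_T\ge c\,p^{v-1/2}.$$

*They remain valid when $\Theta$ is replaced by $\Theta_0$ and the factors are observed.*

In the proof, the investor knows the realized factors, the core of every group, and the value of $\beta$. Only the peripheral memberships are hidden. The bounds cover every portfolio rule, including rules with a gross exposure constraint and rules based on any clustering method.

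### 2.3 Constructing the optimal portfolio from observed data

We begin with a pilot estimator of the three covariance components. For a symmetric matrix $M$, let $\mathcal T_k(M)$ retain the $k$ largest eigenvalues in its spectral decomposition. Let $\mathcal H_s(M)$ retain the entry $(i,j)$ when it is among the $s$ largest in absolute value in both row $i$ and row $j$, and set it to zero otherwise. Ties are broken by index. Starting from $U_0=0$, iterate

$$
L_j=\mathcal T_k(M-U_{j-1}),\qquad U_j=\mathcal H_s(M-L_j),\qquad j=1,\dots,\lceil\log_2T\rceil .
\tag{2.3}
$$

Denote by $\mathrm{Dec}(M;k,s)$ the triple formed by the last $L_j$, the matrix of its $k$ retained orthonormal eigenvectors, and the last $U_j$. Given a sample covariance matrix $S$, define

$$
(\hat L_c,\hat V_c,\tilde\Sigma_E)=\mathrm{Dec}(S;k_1,s_1),\qquad
(\hat L_g,\hat V_g,\hat\Sigma_u)=\mathrm{Dec}(\tilde\Sigma_E;k_2,s_2),
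\tag{2.4}
$$

and put $\hat\Sigma_E=\hat L_g+\hat\Sigma_u$. The support of $\tilde\Sigma_E$ serves as an adjacency matrix for the local groups. No partition of the assets is formed.

**Proposition 1.** *Suppose that Assumption 1 holds, and fix $D>0$. Let $S$ be based on $n$ observations, where $C\log p\le n\le T$, and put $\varepsilon=\sqrt{\log p/n}$. Take*
$$(k_1,k_2,s_1,s_2)=(r_c,\,r_g,\,\lfloor Km\rfloor+K,\,K).$$
*With probability at least $1-p^{-D}$,*

$$
\frac{\|(I-\hat V_c\hat V_c^\top)B_c\|}{\sqrt p}
+\frac{\|(I-\hat V_g\hat V_g^\top)B_g\|}{\sqrt m}
+\|\hat\Sigma_u-\Sigma_u\|\le C\varepsilon .
\tag{2.5}
$$

*If $m\varepsilon^2\le1$, then on the same event,*

$$
\big\|\Sigma_E^{-1/2}(\hat\Sigma_E-\Sigma_E)\Sigma_E^{-1/2}\big\|\le C\sqrt m\,\varepsilon .
\tag{2.6}
$$

The two bounds correspond to the two approaches in Section 2.2. Under (2.6), the pilot hedges the local factors adequately, and only the global hedges need to be refitted. Under (2.5), the pilot supplies good hedging instruments, and all hedge ratios are refitted. The following procedure tries both.

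**Algorithm 1** (Refitted hedging). Let $n_0=\lceil T/\log p\rceil$, and set aside the last $n_0$ observations.

**Step 1.** For each $(k_1,k_2,s_1,s_2)\in\{0,\dots,p\}^4$, form two subspaces:

- $W_{\rm I}=\hat\Sigma_E^{-1}\,\mathrm{span}(\mathbf 1,\hat V_c)$, with (2.4) computed from the first $\lfloor T/2\rfloor$ observations;
- $W_{\rm II}=\hat\Sigma_u^{-1}\,\mathrm{span}(\mathbf 1,\hat V_c,\hat V_g)$, with (2.4) computed from the first $n_0$ observations.

**Step 2.** In each subspace, find the portfolio of smallest sample variance. Use the observations that were neither set aside nor used for its pilot. If this portfolio is not uniquely defined or has norm greater than $p$, replace it by $\mathbf 1/p$.

**Step 3.** Among these candidates, return the portfolio $\hat w$ of smallest sample variance on the observations set aside.

The algorithm requires polynomially many eigendecompositions and linear solves. It does not use $v$, $K$, the numbers of factors, or the groups.

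**Theorem 2.** *For every $v\in(0,1)$, the output of Algorithm 1 satisfies the following bounds uniformly over $\Theta$.*

*(a) If $T\ge Cm\log p$, then $\mathbb E\,\ell(\hat w)\le Cm\log p/T$.*

*(b) If $T\ge(1+\delta)r$, then $\mathbb E\,\ell(\hat w)\le(1+o(1))\,r/(T-r)$.*

Combining Theorems 1 and 2 gives the main conclusion.

**Corollary 1.** *Under model (2.1) and Assumption 1, with $T\le p^K$, we have $\mathcal R_T\to0$ if and only if $T/\psi\to\infty$. Moreover,*

$$
\begin{aligned}
\mathcal R_T&\asymp p^v\log p/T &&\text{if } v<1/2 \text{ and } T\ge Cp^v\log p,\\
\mathcal R_T&\asymp \sqrt p/T &&\text{if } v=1/2 \text{ and } T\ge(1+\delta)r,\\
\mathcal R_T&=(1+o(1))\,r/(T-r) &&\text{if } v>1/2 \text{ and } T\ge(1+\delta)r .
\end{aligned}
$$

*Algorithm 1 attains the first two rates and the constant in the third.*

For example, when $v>1/2$ and $T=2r$, the best expected variance that can be guaranteed is asymptotically twice the oracle variance. When $T=0.9r$, the corresponding ratio grows polynomially in $p$.

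### 2.4 Value of group identification for portfolio allocation

We compare Corollary 1 with two benchmarks. The first is an investor who knows the groups.

**Proposition 2.** *Suppose that Assumption 1 holds with $r_c=0$. Suppose that the assets are partitioned into groups of size at most $Km$, each local factor loads within one group, and $\Sigma_u$ is block diagonal with respect to the groups. If the partition, the number of factors in each group, and $K$ are known, then for $T\ge C\log p$ there is a portfolio with*
$$\mathbb E\,\ell(\hat w)\le C\log p/T.$$

This setting contains $\Theta_0$, where assets with zero loadings may be treated as singleton groups. On $\Theta_0$, hiding the memberships therefore raises the required sample size from at most logarithmic order to order $\psi$.

If all nonzero loadings in $\Theta_0$ were at least $1/K$, thresholding the sample covariances at $1/(2K^2)$ would recover the groups with high probability from $C\log p$ observations. Proposition 2 would then apply. A minimum loading condition thus changes the order of the portfolio problem.

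The second benchmark is an investor who does not look for groups. Consider an invertible covariance estimator that keeps the sample eigenvectors and is a multiple of the identity on the sample null space. The shrinkage estimators of Ledoit and Wolf (2004, 2017) are examples. The resulting portfolio lies in $\mathrm{span}(\mathbf 1,Y_1,\dots,Y_T)$.

**Proposition 3.** *There is a model in $\Theta_0$ such that, if $T\le r/4$, then with probability tending to one every portfolio $w\in\mathrm{span}(\mathbf 1,Y_1,\dots,Y_T)$ has $\ell(w)\ge cm$.*

For $v<1/2$ and $m\log p\ll T\le r/4$, these estimators can lose a factor of order $p^v$, while Algorithm 1 is asymptotically efficient. Learning the local structure is then very valuable. For $v>1/2$, Theorem 1(c) shows that no use of that structure lowers the worst-case threshold below $T=r$.

## 3 Conclusion

This paper determines the minimax cost of unknown local groups for the minimum variance portfolio under a Gaussian multi-level factor model. The critical sample size is $p^v\log p$ for $v<1/2$ and the number of factors $r$ for $v\ge1/2$. When $v>1/2$, the loss is asymptotically $r/(T-r)$ above the threshold and diverges polynomially below it.

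The analysis assumes independence over time, diversifiable risk, and local factors whose strengths have a common order. We have not identified the exact constant for $v\le1/2$, and below the thresholds we give lower bounds only. The study is theoretical, and the finite-sample performance of Algorithm 1 has not been examined.

## Appendix A Proofs

We use four elementary facts.

**Gaussian concentration.** Let $G$ be an $N\times d$ standard Gaussian matrix with $d\le N$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt d+t$ of $\sqrt N$ (Davidson and Szarek, 2001, Theorem II.13). Hence, for a fixed $d$-dimensional subspace $W$, a fixed $D>0$, and a sample covariance matrix $S$ from $n\ge d+\log p$ observations, with probability at least $1-p^{-D}$,

$$
|x^\top(S-\Sigma)y|\le C\sqrt{\frac{d+\log p}{n}}\,\|x\|_\Sigma\|y\|_\Sigma\qquad\text{for all }x,y\in W.
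\tag{A.1}
$$

**Inverse Wishart moments.** Each diagonal entry of $(G^\top G)^{-1}$ has the law of $1/\chi^2_{N-d+1}$. For $N\ge d+2$, this gives

$$
\mathbb E\operatorname{tr}(G^\top G)^{-1}=\frac{d}{N-d-1}.
\tag{A.2}
$$

**Truncation.** On $\Theta$, a portfolio with $\|w\|>p$ has variance at least $p^2/K$, whereas $\mathbf 1/p$ has variance at most $K^2+K$. Replacing the former by the latter reduces the loss. Every portfolio with $\|w\|\le p$ has $\ell(w)\le Cp^4$.

**Loss as an angle.** If $\phi$ is the angle between $x$ and $\Omega\mathbf 1$ in the $\Sigma$-inner product, then $\ell(x/\mathbf 1^\top x)=\tan^2\phi$. Assumption 1(c) gives $\|\Omega\mathbf 1\|_\Sigma^2\ge p/K$. Thus, for sufficiently small $\eta$,

$$
\|x-\Omega\mathbf 1\|_\Sigma\le\eta\sqrt p\quad\Longrightarrow\quad\ell(x/\mathbf 1^\top x)\le C\eta^2 .
\tag{A.3}
$$

### A.1 Proof of Theorem 1

We first construct a prior. Fix $\alpha\in(0,1/2]$, and let $\beta\to0$ with $\beta\ge p^{-C}$. Let $F$ be a $T\times r$ standard Gaussian matrix with columns $f_1,\dots,f_r$. Write $y_i\in\mathbb R^T$ for the time series of asset $i$, and let the $e_i\sim N(0,I_T)$ be independent.

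Each group $j$ has $m_0=\lfloor m/2\rfloor$ core assets, for which $y_i=f_j+e_i$. The remaining $p_0=p-rm_0\ge p/2$ assets are peripheral. Each has a label $z_i\in\{0,\dots,r\}$, and

$$
y_i=\begin{cases}\beta f_j+\sqrt{1-\beta^2}\,e_i,& z_i=j\ge1,\\ e_i,& z_i=0.\end{cases}
$$

Draw $\theta_1,\dots,\theta_r$ independently from the density $30t^2(1-t)^2$ on $[0,1]$, whose Fisher information is $40$. Given $\theta$, draw the labels independently with $\mathbb P(z_i=j\mid\theta)=\alpha\theta_j/r$ for $j\ge1$. The pair $(\theta,z)$ is independent of $F$ and the $e_i$. Put

$$\chi=(1-\beta^2)^{-T}-1.$$

**Lemma 1.** *Let $\hat w$ be a portfolio computed from the returns and the factors, with worst-case expected loss $\rho<\infty$ over $\Theta_0$. Let $Q=Q(F)$ be a symmetric $r\times r$ matrix with $0\preceq Q\preceq aI$, where $a$ is a constant, and put $\tau=\operatorname{tr}(Q)/r$. Set $\chi_Q=\chi/r$ if $Q\equiv I$, and $\chi_Q=\chi$ otherwise. Then*

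$$
(1+o(1))\sqrt{\frac{\rho}{p_0}}\ \ge\ \frac{\alpha\beta(\mathbb E\tau-\eta)}{\sqrt{\mathcal I}}-\frac{C\beta}{m\sqrt r},
\tag{A.4}
$$

*where*

$$
\eta=Ca\sqrt{(1+\rho)(m^{-1}+\beta^2+\chi_Q)},
$$

$$
\mathcal I=40a^2r+\frac{\alpha^2p_0}{(1-\alpha)r^2}\Big\{\beta^2\,\mathbb E\operatorname{tr}(Q^2F^\top F)+a^2r(\chi-\beta^2T)\Big\}.
$$

**Proof of Lemma 1.** By truncation, we may assume that $\|\hat w\|\le p$. Expectations in this proof include the prior, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

*Step 1: reduction to factor exposures.* Let $n_j$ be the number of labels equal to $j$, and let $\mathcal E=\{\max_{j\ge1} n_j\le m\}$. Given $\theta$, each $n_j$ is binomial with mean at most $m/2$. Hence $\mathbb P(\mathcal E^c)\le re^{-m/6}$, which is smaller than every power of $p$.

On $\mathcal E$, let $b_j$ and $D_j$ be the loading vector and the idiosyncratic covariance matrix of block $j$. Put $\Omega_j=(b_jb_j^\top+D_j)^{-1}$. The Sherman–Morrison formula gives

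$$
b_j^\top\Omega_j\mathbf 1=\frac{b_j^\top D_j^{-1}\mathbf 1}{1+b_j^\top D_j^{-1}b_j}=\frac{m_0}{1+m_0}+O(\beta),
\qquad
\mathbf 1^\top\Omega_j\mathbf 1=n_j+\frac{m_0}{1+m_0}+O(\beta m).
$$

Therefore
$$\mathbf 1^\top\Omega\mathbf 1=p_0+\frac{rm_0}{1+m_0}+O(\beta p).$$
The squared singular values of $m^{-1/2}B_g$ are $(m_0+\beta^2n_j)/m\in[1/4,1]$, and each block has at most $2m$ assets. So the model belongs to $\Theta_0$. Moreover, $R^*=(1+o(1))/p_0$, and every entry of $B_g^\top w^*$ equals $\bar x+O(\beta/p)$ for one nonrandom number $\bar x=O(1/p)$.

Let $X=B_g^\top\hat w$. By (2.2), $\|X-B_g^\top w^*\|^2\le R^*\ell(\hat w)$. Since $X$ and $\hat w$ are polynomially bounded, the event $\mathcal E^c$ contributes negligibly. We obtain

$$
\|X-\bar x\mathbf 1\|_{L^2}\le(1+o(1))\sqrt{\frac\rho{p_0}}+\frac{C\beta}{m\sqrt r},
\qquad
\|X\|_{L^2}+\|\hat w\|_{L^2}\le C\sqrt{\frac{1+\rho}{p}} .
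\tag{A.5}
$$

From now on, sums over $i$ run over the peripheral assets. Their total weight $P=\sum_i\hat w_i$ satisfies $1-P=\mathbf 1^\top X-\beta\sum_{i:z_i\ne0}\hat w_i$. By (A.5),

$$
\|1-P\|_{L^2}\le C\sqrt{1+\rho}\,(m^{-1/2}+\beta).
\tag{A.6}
$$

*Step 2: the score.* Let $\gamma=N(0,I_T)$, and let $1+h_j$ be the density of $N(\beta f_j,(1-\beta^2)I_T)$ with respect to $\gamma$. Write $h=(h_1,\dots,h_r)^\top$. For each fixed $y$, the variables $h_j(y)$ are independent and centered as functions of $F$. Gaussian integration gives

$$
\int h_j\,d\gamma=0,\qquad \int y\,h_j(y)\,d\gamma(y)=\beta f_j,\qquad \mathbb E\int h_j^2\,d\gamma=\chi .
$$

Projecting the $h_j$ onto the linear functions in $L^2(\gamma)$ yields

$$
\int hh^\top d\gamma=\beta^2F^\top F+\Gamma,\qquad \Gamma\succeq0,\qquad \mathbb E\operatorname{tr}\Gamma=r(\chi-\beta^2T).
\tag{A.7}
$$

Given $F$, the core returns are independent of $\theta$, the labels, and the peripheral returns. Given $(F,\theta)$, the peripheral series are independent with $\gamma$-density

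$$q=1+\frac\alpha r\,\theta^\top h\ \ge\ 1-\alpha .$$

Let $Z$ be the gradient in $\theta$ of the logarithm of
$$\prod_j30\,\theta_j^2(1-\theta_j)^2\prod_iq(y_i).$$
The terms $\alpha h(y_i)/(rq(y_i))$ in $Z$ are independent and centered given $(F,\theta)$. Hence

$$
\mathbb E(ZZ^\top\mid F)\preceq40I+\frac{\alpha^2p_0}{(1-\alpha)r^2}\int hh^\top d\gamma .
$$

Together with (A.7), this gives $\mathbb E\|QZ\|^2\le\mathcal I$.

*Step 3: integration by parts.* Given $\theta$ and all the data, the probability that $z_i=j$ is $\pi_j(y_i)$, where

$$\pi_j=\frac{\alpha\theta_j(1+h_j)}{rq}.$$

The conditional mean of $X_j$ is the total weight on the core of group $j$ plus $\beta\sum_i\hat w_i\pi_j(y_i)$. For fixed data, only $\pi_j$ depends on $\theta$, and

$$
\frac{\partial\pi_j}{\partial\theta_k}=\frac{\alpha}{rq}\big\{1_{\{j=k\}}(1+h_j)-\pi_jh_k\big\}.
$$

Let $\operatorname{diag}(Q)$ be the vector of diagonal entries of $Q$. Using $rq=r+\alpha\theta^\top h$, we find

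$$
\sum_{j,k}Q_{jk}\frac{\partial\pi_j}{\partial\theta_k}=\alpha(\tau+\zeta),
\qquad
\zeta=\frac{\xi^\top h}{rq},\qquad \xi=\operatorname{diag}(Q)-\alpha\tau\theta-Q\pi .
$$

The prior density vanishes on the boundary of $[0,1]^r$. Conditioning on $\theta$ and the data, and then integrating by parts in $\theta$, gives

$$
-\mathbb E\big[(X-\bar x\mathbf 1)^\top QZ\big]=\alpha\beta\,\mathbb E\Big[\tau P+\sum_i\hat w_i\zeta(y_i)\Big].
\tag{A.8}
$$

All terms are integrable because $\hat w$ is bounded, $q\ge1/2$, and $\chi<\infty$.

*Step 4: the remainder.* Since $y_i$ has density $q\ge1/2$,

$$\mathbb E\,\zeta(y_i)^2\le\frac{2}{r^2}\,\mathbb E\int(\xi^\top h)^2d\gamma .$$

In general, $\|\pi\|\le1$ and $\|\xi\|\le3a\sqrt r$, so the right side is at most $18a^2\chi$. If $Q\equiv I$, then

$$(\xi^\top h)^2\le2\{(\mathbf 1-\alpha\theta)^\top h\}^2+2\|h\|^2 .$$

For fixed $y$, the $h_j(y)$ are independent, centered, and independent of $\theta$. Each of the two squares therefore has expected integral at most $r\chi$, and $\mathbb E\zeta(y_i)^2\le8\chi/r$.

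In both cases, the Cauchy–Schwarz inequality and (A.5) give

$$\Big|\mathbb E\sum_i\hat w_i\zeta(y_i)\Big|\le Ca\sqrt{(1+\rho)\chi_Q}.$$

By (A.6) and $0\le\tau\le a$, the right side of (A.8) is at least $\alpha\beta(\mathbb E\tau-\eta)$. The left side is at most $\|X-\bar x\mathbf 1\|_{L^2}\sqrt{\mathcal I}$. The first bound in (A.5) now yields (A.4). $\blacksquare$

**Proof of Theorem 1.** Let $\hat w$ and $\rho$ be as in Lemma 1. The minimax loss is nonincreasing in $T$, since observations can be discarded. Each choice of $\beta$ below satisfies $\beta\ge p^{-C}$ because $T\le p^K$.

Consider (a). By monotonicity, it suffices to treat $T\ge\psi m^{-1/3}$. We may assume that $\rho\le\psi/T\le m^{1/3}$. Take $\alpha=1/2$ and $Q=I$, and choose $\beta$ so that $\chi=p/m^2=r/m$. Then

$$\beta^2=1-e^{-\psi/(mT)}\asymp\frac{\psi}{mT}\le m^{-2/3}.$$

We have $\tau=1$ and $\chi_Q=1/m$, so $\eta\to0$. Also,
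$$\mathcal I=40r+\frac{p_0\chi}{2r}\le41r.$$
The right side of (A.4) is thus at least $c\beta/\sqrt r$. Hence $\rho\ge cm\beta^2\ge c\psi/T$.

In parts (b) and (c), we have $r/m\asymp p^{1-2v}\to0$, and we will choose $\beta^2T\to0$. In that case,

$$
0\le\chi-\beta^2T\le C(\beta^2T)^2 .
\tag{A.9}
$$

Consider (b). We may assume that $\rho\le r/(T-r)\le1/\delta$. Fix $\alpha\in(0,1/2]$, and set $\beta^2T=(r/m)\log p$. By Gaussian concentration, there is a constant $a=a(\delta)$ such that the event $\{F^\top F/T\succeq I/a\}$ has probability tending to one. Let $Q=(F^\top F/T)^{-1}$ on this event, and $Q=0$ otherwise.

The diagonal entries of $(F^\top F/T)^{-1}$ have the law of $T/\chi^2_{T-r+1}$, whose second moment is bounded. Thus (A.2) and the Cauchy–Schwarz inequality give

$$\mathbb E\tau=\frac{T}{T-r}+o(1).$$

Since $\chi\to0$, we have $\eta\to0$. Furthermore, $\operatorname{tr}(Q^2F^\top F)=Tr\tau$ and $p_0\beta^2T/r\ge(r\log p)/2$. By (A.9),

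$$\mathcal I=\frac{\alpha^2p_0\beta^2T}{(1-\alpha)r}\,\{\mathbb E\tau+o(1)\}.$$

The first term on the right side of (A.4) is therefore

$$(1+o(1))\sqrt{\frac{(1-\alpha)r}{p_0(T-r)}} .$$

The second term is negligible in comparison because $\beta^2T/p\to0$. Hence $\rho\ge(1-\alpha-o(1))\,r/(T-r)$, uniformly in $\hat w$. Since $\alpha$ can be arbitrarily small, (b) follows.

Consider (c). By monotonicity, take $T=\lfloor(1-\delta)r\rfloor$. Let $\alpha=1/2$ and $\beta^2T=\sqrt{r/m}$, and let $Q$ be the orthogonal projection onto the null space of $F$. Then $\tau\ge\delta$ and $\operatorname{tr}(Q^2F^\top F)=0$. By (A.9), $\mathcal I\le Cr$, and

$$\eta^2\le C(1+\rho)\sqrt{r/m}.$$

Suppose that $\rho\le c_0\sqrt{m/r}$ for a sufficiently small constant $c_0$, since otherwise the claim holds. Then $\eta\le\delta/2$, and (A.4) gives

$$\rho\ge cm\beta^2=\frac{c\sqrt{mr}}{T}\ge c\sqrt{m/r}\asymp p^{v-1/2}. \qquad\blacksquare$$

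### A.2 Proof of Proposition 1

**Lemma 2.** *Let $A$ have $k$ columns, rows of norm at most $K$, and $k$ singular values in $[\sqrt\lambda/K,K\sqrt\lambda]$. Let $\Delta$ be symmetric with $\|\Delta\|_\infty\le\eta\lambda$, where $\eta\le1/(4K^2)$. Write $\mathcal T_k(AA^\top+\Delta)=\hat V\hat\Lambda\hat V^\top$ and $\hat P=\hat V\hat V^\top$. Then*

$$
\|\mathcal T_k(AA^\top+\Delta)-AA^\top\|_{\max}\le C\eta,\qquad\|(I-\hat P)A\|\le C\eta\sqrt\lambda .
$$

**Proof of Lemma 2.** The case $k=0$ is trivial. Symmetry gives $\|\Delta\|\le\eta\lambda$, so $\hat\Lambda\succeq3\lambda I/(4K^2)$ by Weyl's inequality. With $H=A^\top\hat V$, the eigenvalue equation is

$$
\hat V\hat\Lambda=AH+\Delta\hat V .
\tag{A.10}
$$

Let $\mu$ be the largest row norm of $\hat V$. Taking row norms in (A.10) gives
$$\frac{3\lambda\mu}{4K^2}\le K^2\sqrt\lambda+\eta\lambda\mu,$$
and so $\mu\le C/\sqrt\lambda$. Moreover, $H^\top H=\hat\Lambda-\hat V^\top\Delta\hat V\succeq\lambda I/(2K^2)$, so $\|H^{-1}\|\le C/\sqrt\lambda$.

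Applying $I-\hat P$ to (A.10) yields

$$(I-\hat P)A=-\{\Delta\hat V-\hat V(\hat V^\top\Delta\hat V)\}H^{-1}.$$

This matrix has spectral norm at most $C\eta\sqrt\lambda$. Each of its rows has norm at most $2\eta\lambda\mu\|H^{-1}\|\le C\eta$. Finally,

$$\mathcal T_k(AA^\top+\Delta)-AA^\top=\Delta\hat P-A\{(I-\hat P)A\}^\top ,$$

whose entries are bounded by $\eta\lambda\mu^2+CK\eta\le C\eta$. $\blacksquare$

**Lemma 3.** *Let $A$ be as in Lemma 2, and let $M=AA^\top+U+N$ with $U$ and $N$ symmetric. Suppose that $U$ has at most $s$ nonzero entries per row and that*
$$\|U\|_{\max}\le C,\qquad\|N\|_{\max}\le C\varepsilon,\qquad\|N\|_\infty\le C\lambda\varepsilon,$$
*where $\varepsilon\ge1/T$. If $\varepsilon$ and $s/\lambda$ are sufficiently small, then $(\hat L,\hat V,\hat U)=\mathrm{Dec}(M;k,s)$ satisfies*

$$\|\hat U-U\|_{\max}\le C\varepsilon,\qquad\|\hat U-U\|_\infty\le Cs\varepsilon,$$

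*and $\hat L=\mathcal T_k(AA^\top+\Delta)$ for a symmetric $\Delta$ with $\|\Delta\|_\infty\le C\lambda\varepsilon$.*

**Proof of Lemma 3.** We first show that, for symmetric $M'$,
$$\|M'-U\|_{\max}\le e\quad\Longrightarrow\quad\|\mathcal H_s(M')-U\|_{\max}\le2e.$$
Only a discarded entry with $U_{ij}\ne0$ needs attention. Suppose that it is not among the $s$ largest entries of row $i$. One of those $s$ entries lies outside the support of $U$. Therefore $|M'_{ij}|\le e$ and $|U_{ij}|\le2e$.

Let $e_j=\|U_j-U\|_{\max}$. Each row of $U_j-U$ has at most $2s$ nonzero entries. At step $j$ of (2.3), the perturbation of $AA^\top$ is $\Delta_j=U-U_{j-1}+N$, and

$$\|\Delta_j\|_\infty\le2se_{j-1}+C\lambda\varepsilon .$$

As long as $e_{j-1}$ is bounded, Lemma 2 applies. Together with the preceding observation, it gives

$$e_j\le C\Big(\frac s\lambda e_{j-1}+\varepsilon\Big)\le\frac{e_{j-1}}2+C\varepsilon .$$

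By induction, $e_j\le2^{-j}e_0+C\varepsilon$ for all $j$. The last two values of $e_j$ are at most $C(1/T+\varepsilon)\le C\varepsilon$, which proves all the claims. $\blacksquare$

**Proof of Proposition 1.** Apply (A.1) to each pair of coordinates and take a union bound. With probability at least $1-p^{-D}$, we have $\|S-\Sigma\|_{\max}\le C\varepsilon$.

Apply Lemma 3 with $A=B_c$, $U=\Sigma_E$, and $\lambda=p$, noting that $s_1/p\to0$. This gives

$$\|\tilde\Sigma_E-\Sigma_E\|_{\max}\le C\varepsilon,\qquad\|\tilde\Sigma_E-\Sigma_E\|_\infty\le Cm\varepsilon .$$

We can therefore apply Lemma 3 again, with $A=B_g$, $U=\Sigma_u$, $N=\tilde\Sigma_E-\Sigma_E$, and $\lambda=m$. These two applications and Lemma 2 give (2.5).

For (2.6), write $\hat L_g=\mathcal T_{r_g}(B_gB_g^\top+\Delta)$, where $\|\Delta\|\le Cm\varepsilon\le C\sqrt m$. Put $\hat P=\hat V_g\hat V_g^\top$ and $E=(I-\hat P)B_g$. Then

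$$
\hat L_g-B_gB_g^\top=-EB_g^\top-B_gE^\top+EE^\top+\hat P\Delta\hat P .
$$

We have $\|\Sigma_E^{-1/2}B_g\|\le1$, $\|\Sigma_E^{-1/2}\|\le\sqrt K$, and $\|E\|\le C\sqrt m\,\varepsilon\le C$. After multiplication by $\Sigma_E^{-1/2}$ on both sides, the first three terms have norm at most $C\sqrt m\,\varepsilon$.

By (A.10),
$$\|\Sigma_E^{-1/2}\hat V_g\|\le\frac{C(\sqrt m+\|\Delta\|)}{m}\le\frac C{\sqrt m}.$$
The fourth term therefore contributes at most $C\|\Delta\|/m\le C\varepsilon$. Adding the error of $\hat\Sigma_u$ proves (2.6). $\blacksquare$

### A.3 Proof of Theorem 2

**Lemma 4.** *Let $\Sigma=AA^\top+\Psi$ be an $N\times N$ matrix with $\Psi\succeq I/K$. Let $V$ have the same column space as $A$, with $\|V\|\le C$ and $V^\top\Psi^{-1}V\succeq cI$. Suppose that $\hat\Psi$ is symmetric and that*

$$\|\Psi^{-1/2}(\hat\Psi-\Psi)\Psi^{-1/2}\|\le\eta,\qquad\|\tilde V-V\|\le\eta,$$

*where $\eta$ is sufficiently small. Then $\hat\Psi^{-1}\mathrm{span}(\mathbf 1,\tilde V)$ contains a vector $\hat x$ with*
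$$\|\hat x-\Sigma^{-1}\mathbf 1\|_\Sigma\le C\eta\sqrt N.$$

**Proof of Lemma 4.** Let $x=\Sigma^{-1}\mathbf 1$. Since $\Psi x=\mathbf 1-AA^\top x$, we can write $x=\Psi^{-1}(\mathbf 1-Va)$ for some vector $a$. We have $\|x\|_\Psi^2\le\|x\|_\Sigma^2\le KN$, and so

$$\|Va\|_{\Psi^{-1}}\le\|\mathbf 1\|_{\Psi^{-1}}+\|x\|_\Psi\le2\sqrt{KN}.$$

Thus $\|a\|\le C\sqrt N$.

Put $x_0=\hat\Psi^{-1}(\mathbf 1-\tilde Va)$ and $J=\Psi^{1/2}\hat\Psi^{-1}\Psi^{1/2}$. Then $\|J-I\|\le2\eta$, and

$$\Psi^{1/2}(x_0-x)=(J-I)\Psi^{1/2}x+J\Psi^{-1/2}(V-\tilde V)a .$$

It follows that $\|x_0-x\|_\Psi\le C\eta\sqrt N$.

We now correct the factor exposures. The matrix $V^\top\hat\Psi^{-1}\tilde V$ is within $C\eta$ of $V^\top\Psi^{-1}V$, so it has a bounded inverse. Define

$$b=(V^\top\hat\Psi^{-1}\tilde V)^{-1}V^\top(x_0-x),\qquad\hat x=x_0-\hat\Psi^{-1}\tilde Vb .$$

Then $\|b\|\le C\eta\sqrt N$ and $V^\top(\hat x-x)=0$. Hence $A^\top(\hat x-x)=0$, and
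$$\|\hat x-x\|_\Sigma=\|\hat x-x\|_\Psi\le C\eta\sqrt N.\qquad\blacksquare$$

The next lemma is the classical risk formula for the sample portfolio (see Kan and Smith, 2008), applied within a subspace.

**Lemma 5.** *Let $W$ be a fixed $d$-dimensional subspace that contains a portfolio, and let $w_W$ be its portfolio of smallest variance. Let $\hat w_W$ be its portfolio of smallest sample variance, based on $n>d$ observations. Then*

$$1+\mathbb E\,\ell(\hat w_W)=\{1+\ell(w_W)\}\Big(1+\frac{d-1}{n-d}\Big).$$

**Proof of Lemma 5.** Let the columns of $H$ be a $\Sigma$-orthonormal basis of $\{x\in W:\mathbf 1^\top x=0\}$. Optimality gives $H^\top\Sigma w_W=0$, so $H^\top Y_t\sim N(0,I_{d-1})$ is independent of $w_W^\top Y_t$.

We have $\hat w_W=w_W-H\hat b$, where $\hat b$ is the least squares coefficient of $w_W^\top Y_t$ on $H^\top Y_t$. Thus $\|\hat w_W\|_\Sigma^2=\|w_W\|_\Sigma^2+\|\hat b\|^2$. By (A.2),
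$$\mathbb E\|\hat b\|^2=\|w_W\|_\Sigma^2\,\frac{d-1}{n-d}.\qquad\blacksquare$$

**Proof of Theorem 2.** In both parts, $T\ge p^c$. Every candidate has loss at most $Cp^4$. Events of probability at most $Cp^{-K-5}$ therefore contribute $o(1/T)$ to the expected loss, and we may disregard them. The replacement of a portfolio of norm greater than $p$ in Step 2 only reduces its loss.

We first analyze the selection step. Condition on the candidates $w_j$, and let $S_0$ be the sample covariance matrix of the observations set aside. Apply (A.1) to each of the $2(p+1)^4$ subspaces $\mathrm{span}(w^*,w_j)$, and put $\varepsilon_0=C\log p/\sqrt T$. Since $(w_j-w^*)^\top\Sigma w^*=0$, we obtain, simultaneously for all $j$,

$$
\Big|\frac{w_j^\top S_0w_j-w^{*\top}S_0w^*}{R^*}-\ell(w_j)\Big|
\le\varepsilon_0\ell(w_j)+2\varepsilon_0\sqrt{\ell(w_j)}
\le\Big(\varepsilon_0+\frac1{\log p}\Big)\ell(w_j)+\varepsilon_0^2\log p .
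$$

Consequently,

$$
\mathbb E\,\ell(\hat w)\le(1+o(1))\min_j\mathbb E\,\ell(w_j)+\frac{C\log^3p}{T}.
\tag{A.11}
$$

The last term is negligible relative to both claimed bounds. It remains to analyze the two candidates with the tuning values of Proposition 1.

Consider (a). For every $x\in\mathbb R^p$,

$$
x^\top\Sigma_E^{-1}x=\min_b\big\{\|b\|^2+\|x-B_gb\|^2_{\Sigma_u^{-1}}\big\}\ge\frac1K\min_b\|x-B_gb\|^2 .
$$

By Assumption 1(a), the matrix $V=p^{-1/2}B_c$ therefore satisfies $V^\top\Sigma_E^{-1}V\succeq K^{-3}I$. Apply Lemma 4 with
$$A=B_c,\qquad\Psi=\Sigma_E,\qquad\hat\Psi=\hat\Sigma_E,\qquad\tilde V=\hat V_c\hat V_c^\top V.$$
By Proposition 1, we can take $\eta=C\sqrt{m\log p/T}$, which is small under the condition on $T$.

By (A.3), $W_{\rm I}$ contains a portfolio with loss at most $Cm\log p/T$. Its dimension is at most $K^4+1$. Lemma 5, applied conditionally on the pilot, adds at most $C/T$. With (A.11), this proves (a).

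Consider (b). Apply Lemma 4 with $A=(B_c,B_g)$, $\Psi=\Sigma_u$, $\hat\Psi=\hat\Sigma_u$, and

$$
V=\Big(\frac{B_c}{\sqrt p},\frac{B_g}{\sqrt m}\Big),\qquad
\tilde V=\Big(\frac{\hat V_c\hat V_c^\top B_c}{\sqrt p},\frac{\hat V_g\hat V_g^\top B_g}{\sqrt m}\Big).
$$

By (2.5) with $n=n_0$, we can take $\eta=C\log p/\sqrt T$. Thus $W_{\rm II}$ contains a portfolio with loss at most $C\log^2p/T$. Its dimension is at most $r+1$, and Step 2 uses $T-2n_0$ observations. Since $n_0=o(T-r)$, Lemma 5 bounds the expected loss of this candidate by

$$
\Big(1+\frac{C\log^2p}{T}\Big)\Big(1+\frac{r}{T-2n_0-r-1}\Big)-1=(1+o(1))\frac r{T-r}.
$$

With (A.11), this proves (b). $\blacksquare$

### A.4 Proof of Proposition 2

**Proof of Proposition 2.** Put $\varepsilon=\sqrt{\log p/T}$. For a group $G$, let $\Sigma_G$ be its covariance matrix and $B_G$ its $|G|\times r_G$ loading matrix. The singular values of $B_G$ lie in $[\sqrt m/K,K\sqrt m]$, and $\operatorname{tr}(B_G^\top B_G)\le K^3m$. Hence $r_G\le K^5$.

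Apply $\mathrm{Dec}(\cdot\,;r_G,K)$ to the sample covariance matrix of $G$ from the first half of the observations. Lemmas 2 and 3 apply with $\lambda=m$, and Lemma 4 applies with $V=m^{-1/2}B_G$. We obtain a data-determined subspace $W_G$ of dimension at most $r_G+1$ whose $\Sigma_G$-distance from $x_G=\Sigma_G^{-1}\mathbf 1$ is at most $C\varepsilon\sqrt{|G|}$.

If the columns of $H$ form a basis of $W_G$, then the $\Sigma_G$-orthogonal projection of $x_G$ onto $W_G$ is $H(H^\top\Sigma_GH)^{-1}H^\top\mathbf 1$. Define $\hat x_G$ by replacing $\Sigma_G$ in this expression with the sample covariance matrix from the second half. By (A.1), this changes the vector by at most $C\varepsilon\|x_G\|_{\Sigma_G}\le C\varepsilon\sqrt{|G|}$ in $\Sigma_G$-norm.

These bounds hold for all groups with probability at least $1-p^{-K-5}$. Since $\Sigma$ is block diagonal, the stacked vector $\hat x$ satisfies
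$$\|\hat x-\Omega\mathbf 1\|_\Sigma^2\le C\varepsilon^2\sum_G|G|=C\varepsilon^2p.$$
Take $\hat w=\hat x/\mathbf 1^\top\hat x$, replaced by $\mathbf 1/p$ if it is undefined or has norm greater than $p$. The claim follows from (A.3) and the truncation bound. $\blacksquare$

### A.5 Proof of Proposition 3

**Proof of Proposition 3.** Use the model of Appendix A.1 with $\beta=0$. It belongs to $\Theta_0$ and has $R^*\le2/p$. For a portfolio $w=a\mathbf 1+\sum_tb_tY_t$,

$$B_g^\top w=m_0\big(a\mathbf 1+\sqrt{1+1/m_0}\;Gb\big),$$

where $G$ is an $r\times T$ standard Gaussian matrix that does not depend on $(a,b)$.

Since $T\le r/4$, with probability tending to one we have $\|G\|\le2\sqrt r$, and the projection of $G$ onto $\mathbf 1^\perp$ has smallest singular value at least $\sqrt r/4$. Projecting the display onto $\mathbf 1^\perp$ bounds $\|b\|$, and the triangle inequality then bounds $|a|$. This gives

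$$|a|+\|b\|\le\frac{C\|B_g^\top w\|}{m\sqrt r}.$$

Also, $\mathbf 1^\top\Sigma\mathbf 1\le2pm$, so $\sum_t(\mathbf 1^\top Y_t)^2\le2pmr=2p^2$ with probability tending to one. On these events,

$$1=\mathbf 1^\top w\le Cp\,(|a|+\|b\|).$$

Therefore $w^\top\Sigma w\ge\|B_g^\top w\|^2\ge cm^2r/p^2=cm/p$. Dividing by $R^*$ shows that $\ell(w)\ge cm$ for large $p$. $\blacksquare$
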